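# A Nearly Instance-Optimal Outpricing Algorithm for the Sequential Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the assignment problem when sources are inserted one at a time and optimal prices are required after each insertion. Let $\nu$ be the number of price changes that cannot be avoided for the given instance and order, even with full knowledge of the future and with each price planned separately. We combine the Hungarian method with a randomized form of outpricing. For $n$ sinks and integer weights in $[0,R]$, the resulting algorithm makes an expected $O((n+\nu)\log^3 n\,\log^2(nR))$ price changes. If every partial problem has a unique optimal set of sinks, the same bound holds for the number of sources scanned. The Hungarian method alone can exceed $n+\nu$ by a factor of order $n$. The bound on price changes extends to transportation problems with optional shipments and to markets with gross substitutes, for bounded integer weights and valuations.

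## 1. Introduction

A common form of the Hungarian method [1] inserts the sources of an assignment problem one by one. After each insertion it holds an optimal assignment of the sources present, together with a price for every sink that certifies optimality. We call any method that maintains such prices explicitly *sequential*. Most of the work of the Hungarian method goes into scanning the links of sources that have been scanned before.

Bertsekas [2] proposed to raise prices by more than is immediately necessary. He found experimentally that this saves most of the scans, and attributed the saving to *outpricing*: a sink made expensive enough stays out of later searches for a long time. He offered this as a heuristic explanation. The idea passed into the auction algorithm and into the code of Jonker and Volgenant [3]. It leaves two questions. How much work can outpricing save on a given problem, and can that saving be obtained without knowing which sources are still to come?

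There is a natural limit to the saving. After each insertion, the optimal prices of a sink $j$ form an interval. Let $\nu_j$ be the least number of times a point must move in order to stay in these intervals, and let $\nu=\sum_j\nu_j$. Every sequential method must initialize $n$ prices and make at least $\nu$ changes. This bound looks far too optimistic. It assumes knowledge of the future, it ignores the constraints that tie different prices together, and it charges nothing for finding prices or augmenting paths.

We show that the bound is nevertheless attainable up to a polylogarithmic factor. Suppose that the weights are integers in $[0,R]$. Call the problem *nondegenerate* if, after each insertion, all optimal assignments use the same set of sinks. Our algorithm has the following properties, in expectation over its own random choices.

* It makes $O((n+\nu)\log^3 n\,\log^2(nR))$ price changes. On nondegenerate problems the same bound holds for the number of sources scanned (Proposition 2). If, in addition, source degrees are bounded, no sequential method using the same order is faster by more than a polylogarithmic factor, even one designed for that single instance.
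* On nondegenerate problems with arbitrary degrees, it can be implemented to run within a polylogarithmic factor of every sequential method that reads its input and scans a source whenever that source's profit margin changes (Proposition 3).
* The bound on price changes holds for any ascending sequence of bounded integer systems of difference constraints. This covers transportation problems with optional shipments, and markets with gross substitutes (Proposition 4).
* On fully dense $N\times N$ problems with independent uniform weights and $R\ge N^2$, it scans $O(N\log^6N\log^2R)$ sources on the average (Proposition 5).

We know of no earlier guarantee of the first two kinds. A single assignment problem can now be solved in almost linear [4] and even nearly linear time [5], but repeating this after every insertion multiplies the time by the number of sources. Incremental primal-dual methods [6] bound an update by the cost of a full shortest path computation. Warm start bounds [7] depend on the numerical distance to an optimal dual solution. Closest in spirit is bounded incremental computation [8], [9], which compares the work of one update with the change it forces in the labels currently held. That comparison does not ask whether better labels could have been chosen earlier, which is the whole point of outpricing. Bernstein, Holm and Rotenberg [10] bound the number of reassignments in the unweighted case, but not the work of finding them. The competitive algorithms of [11] control total numerical movement in approximate packing and covering problems.

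The difficulty is that raising one price may force many others up, and one cannot tell in advance whether a long search will permit a useful rise. We give each attempt a random budget of logarithmic mean, and let each substantial rise generate several new attempts. Attempts then multiply wherever there is room to raise prices. Since the process must stop, a fixed share of them, in expectation, must occur at sinks that have crossed a sizable part of their price interval. These can be charged to $\nu$. Three ingredients have known counterparts. The choice of radius is a form of region growing [12], the budget distribution resembles the restart rule of [13], and the count for a single price is similar to that used in online tracking [14].

Our results concern a new algorithm and do not determine the average complexity of the algorithm of [2]. The comparison is for a fixed insertion order, and does not cover methods that reorder the sources or dispense with intermediate optimal prices. We have made no computational experiments. It remains open whether randomization and the logarithmic factors are needed, and whether departures of sources can be allowed.

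## 2. The Algorithm

There are sources $1,\dots,N$, a set $T$ of $n\ge2$ sinks, and a set $L$ of $A$ links $(i,j)$ with weights $a_{ij}$. We assume the following.

a) All sources can be assigned to distinct sinks along links.

b) The weights are integers in $[0,R]$, where $R\ge1$ is an integer.

c) Every sink has at least one link.

Problem $P_k$ is to assign sources $1,\dots,k$ to distinct sinks with maximum total weight. Its dual is to minimize $\sum_{i\le k}m_i+\sum_jp_j$ subject to $p\ge0$ and $m_i+p_j\ge a_{ij}$ on the links of these sources. We call $p_j$ a *price* and $m_i=\max_j(a_{ij}-p_j)$ a *profit margin*. By complementary slackness, an assignment $X$ of these sources and a vector $p\ge 0$ are both optimal if and only if

$$
\begin{aligned}
&p_j=0 &&\text{for every unassigned sink } j,\\
&a_{ij}-p_j\ge a_{iw}-p_w &&\text{for all }(i,j)\in X,\ (i,w)\in L .
\end{aligned}\tag{1}
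$$

Let $I_j^k$ be the interval of values taken by $p_j$ over the optimal price vectors of $P_k$. Let $\nu_j$ be the least number of changes in a sequence $q^0,\dots,q^N$ with $q^k\in I_j^k$, and put $\nu=\sum_j\nu_j$. The problem is *nondegenerate* if, for each $k$, all optimal assignments of $P_k$ use the same set of sinks.

An assignment $X$ defines a directed graph on the sinks. If $(i,j)\in X$ we call $i$ the *owner* of $j$. For every other link $(i,w)$ we draw an arc from $j$ to $w$ with *length* $d(j,w)=a_{ij}-a_{iw}$ and *slack* $d(j,w)+p_w-p_j$. The second condition in (1) says that all slacks are nonnegative. In that case there is no cycle of negative length.

Let $D(j,w)$ be the least length of a path from $j$ to $w$, with $D(j,j)=0$ and $D(j,w)=\infty$ if there is no path. A simple path has at most $N$ arcs, so $D\ge -NR$. The distance from $j$ to $w$ measured in slacks is

$$D(j,w)+p_w-p_j. \tag{2}$$

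By a *search* we mean Dijkstra's method applied to the slacks. A sink is *selected* when its label becomes permanent. To continue from an assigned sink, the search scans the owner of that sink.

If $\delta(w)$ denotes the distance of $w$ in a search, *raising to level* $\theta$ means the operation

$$p_w\leftarrow p_w+\max\{0,\theta-\delta(w)\},\qquad w\in T. \tag{3}$$

Along an arc, $\delta$ increases by at most the slack of the arc. Hence (3) keeps all slacks nonnegative.

The algorithm uses the constants

$$C=2NR,\qquad \lambda=\lceil\log_2(n+1)\rceil .$$

The *ceiling* $c_j$ of a sink is $C$ if it is assigned and $0$ otherwise. Pending attempts at outpricing are recorded as *tickets* $(j,y)$, where $j$ is a sink and $y$ is an integer. We start with the empty assignment, zero prices and no tickets.

**$k$th Iteration of the Algorithm** ($k=1,\dots,N$)

**Step 1 (Labeling):** Let $\bar m=\max_j(a_{kj}-p_j)$. Start a search with labels $\bar m-(a_{kj}-p_j)$ on the sinks linked to source $k$. Stop when an unassigned sink $f$ is selected. Raise to level $\delta(f)$.

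**Step 2 (Augmentation):** Augment $X$ along the path from $k$ to $f$ in the search tree. Issue one ticket $(j,p_j)$ for every sink $j$ selected in Step 1, including $f$.

**Step 3 (Outpricing):** As long as there are tickets, remove any ticket $(j,y)$, set $b=p_j-y$, and do the following.

*Step 3a:* Draw a fresh random budget $B$. It equals $2^r$ with probability $2^{-r}$ for $1\le r<\lambda$, and $2^\lambda$ with the remaining probability $2^{1-\lambda}$.

*Step 3b:* Search from $j$ until $B$ sinks have been selected or no more can be reached. Let these be $w_1=j,w_2,\dots$, at distances $0=\delta_1\le\delta_2\le\cdots$, with $\delta_t=\infty$ if fewer than $t$ sinks can be reached. Raise to level

$$\theta=\min\Big\{\delta_B,\ \min_{t<B}\big(\delta_t+c_{w_t}-p_{w_t}\big)\Big\}, \tag{4}$$

where the inner minimum runs over selected sinks.

*Step 3c:* Call the rise of a sink $w$ in Step 3b *large* if it is positive and at least $(b+\theta)/(2\lambda)$. For each large rise issue four tickets $(w,\ p_w-b-\theta)$, where $p_w$ is the new price.

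Steps 1 and 2 are the Hungarian method. When $B=2$, Step 3b raises $p_j$ until its owner is indifferent between the best and second best sinks, subject to the ceiling. This is the basic price rise of [2]. Larger budgets allow the second best sink, and sinks beyond it, to rise along with $j$. The number $y$ on a ticket is a lower bound for all optimal prices of its sink.

For the analysis, fix an iteration and the assignment produced by its Step 2. Define the integers

$$l_j=\max_{v}\{-D(v,j)\},\qquad u_j=\min_w\{D(j,w)+c_w\}. \tag{5}$$

They do not change during Step 3, and the algorithm never computes them. We have $0\le l_j\le NR$. Every vector with nonnegative slacks and $0\le p\le c$ satisfies $l\le p\le u$. The triangle inequality gives

$$l_w\ge l_j-D(j,w). \tag{6}$$

We call $h_j=u_j-p_j$ the *headroom* of $j$. By (2), it is the minimum of $\delta(w)+c_w-p_w$ over all $w$, where $\delta$ is the slack distance from $j$. Sinks other than $w_1,\dots,w_{B-1}$ contribute at least $\delta_B$ to this minimum. Thus (4) can be written as

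$$\theta=\min\{\delta_B,h_j\}. \tag{7}$$

Finally, put $H=5+8\lambda\ln C$.

**Proposition 1:** The following hold in iteration $k$.

(a) Prices are integers and never decrease. At the end of Step 2 and throughout Step 3 they satisfy (1) and $0\le p\le c$.

(b) Every sink $j$ that receives a ticket in Step 2 has $p_j=l_j$ at that time.

(c) Every ticket $(j,y)$ has $y\le l_j$.

(d) No sink receives more than $H$ tickets.

In particular, the iteration terminates with an optimal assignment and optimal prices for $P_k$.

**Proof:** We use induction on $k$. By assumption a), Step 1 reaches an unassigned sink. It changes only the prices of selected sinks, and leaves those of unassigned sinks at zero. After the rise, the profit margin of source $k$ is $\bar m-\delta(f)$, and every link of the search tree attains the profit margin of its source. Hence (1) holds after the augmentation.

For (b), let $j_1,\dots,j_r=f$ be the sinks on the augmenting path. The former owner of $j_t$ now owns $j_{t+1}$. The new graph therefore has arcs of zero slack from $f$ back through $j_{r-1},\dots,j_1$.

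We claim that every selected sink can be reached from $f$ with zero slack, and argue in order of selection. A selected sink $j$ was labeled from some source $i$. Either $i$ lies on the augmenting path and now owns one of $j_1,\dots,j_r$, or it still owns a sink selected before $j$. In both cases the sink owned by $i$ can be reached with zero slack. The link $(i,j)$ attains the margin of $i$, so the same is true of $j$. Since $p_f=0$, (2) gives $p_j=-D(f,j)\le l_j$. The reverse inequality follows from $p\ge0$ and the nonnegativity of the slacks. This proves (b), and shows that $p\le c$ after Step 2.

By (7), Step 3b respects the ceilings. It keeps slacks nonnegative and prices integer. This proves (a).

Tickets issued in Step 2 satisfy (c) by (b). By (2), a ticket issued for $w$ while processing $(j,y)$ carries the number $y-D(j,w)$. So (c) follows from (6).

For (d), consider the excess $p_w-l_w$, which is an integer in $[0,C]$ and never decreases during Step 3. By (c), its value after a large rise is at most $b+\theta$. Its value before the rise is therefore at most $1-1/(2\lambda)$ times its value after. After the first large rise it is at least one. Thus $w$ has at most $1+2\lambda\ln C$ large rises, and receives at most $1+4(1+2\lambda\ln C)=H$ tickets. Q.E.D.

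Two examples show that the earlier rules can be far from the bound $n+\nu$.

**Example 1:** Take the triangular $N\times N$ problem of [2], with $a_{ij}=N-j+1$ for $j\le i$ and $a_{ij}=0$ otherwise. The unique optimal assignment of $P_k$ is diagonal. The prices $p_j=N-j+1$ for $j\le k$, and zero otherwise, are optimal. Hence $\nu\le N$. If Step 3 is omitted, induction shows that iteration $k$ scans all $k$ sources and ends with $p_j=k-j$ for $j\le k$. The Hungarian method thus makes $\Theta(N^2)$ scans and price changes.

**Example 2:** Take the nondegenerate $3\times3$ problem whose $i$th row is $(R,R-i,0)$, with $R\ge4$, and run the pure algorithm of [2] from zero prices. While $p_1+p_2<R-3$, sink 3 is the worst choice of every source. An iteration for source $i$ then leaves $p_1-p_2=i$, so the next source has no tie. Each such iteration raises one price by at most 3. This familiar price war lasts at least $(R-3)/3$ iterations, although $\nu\le9$.

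## 3. Complexity of the Algorithm

We write $l_j^k,u_j^k$ for the quantities (5) in iteration $k$. We first relate them to the intervals $I_j^k$.

**Lemma 1:** (a) For every sink $j$ there are integers $q_j^k\in[l_j^k,u_j^k]$, $k=1,\dots,N$, that change at most $\nu_j$ times.

(b) Suppose $j$ is assigned after iteration $k$ and $l_j^k=u_j^k$. Then $I_j^k$ is a single point, and $P_k$ has two optimal assignments with different sets of sinks.

**Proof:** Let $\bar p$ be any optimal price vector of $P_k$. It satisfies (1) with the algorithm's assignment. Hence $\bar p_j\ge l_j^k$, and $\bar p_j\le D(j,w)$ for every unassigned $w$. For assigned $w$ we have $D(j,w)+c_w\ge NR$. Since also $l_j^k\le NR$, the integer $\lfloor\min\{\bar p_j,NR\}\rfloor$ lies in $[l_j^k,u_j^k]$. Applying this rounding to a sequence that attains $\nu_j$ proves (a).

For (b), take $v$ and $w$ attaining the extrema in (5). Then

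$$D(v,w)\le D(v,j)+D(j,w)=-c_w.$$

Since $D\ge-NR$, the sink $w$ is unassigned. Hence every optimal price of $j$ lies between $l_j^k$ and $D(j,w)=u_j^k$, and $I_j^k$ is a point.

The sink $v$ is assigned, because it equals $j$ or has an outgoing arc. Move each owner one step along a shortest simple path from $v$ to $w$. The weight changes by $-D(v,w)\ge0$, and the new assignment uses $w$ in place of $v$. Q.E.D.

A *run* of $j$ is a maximal set of consecutive iterations in which $q_j^k$ is constant. All sinks together have at most $n+\nu$ runs. We call iteration $k$ *productive* for $j$ if the total rise of $p_j$ during its Step 3 is positive and at least $(u_j^k-l_j^k)/(4\lambda)$.

**Lemma 2:** A run of $j$ contains at most $H$ iterations that are productive for $j$.

**Proof:** Let $q$ be the value of $q_j^k$ in the run. In a productive iteration, let $x<x'$ be the prices of $j$ at the start and end of Step 3. The three integers $x,x',q$ lie in $[l_j^k,u_j^k]\subset[0,C]$. Hence

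$$x'-x\ \ge\ \frac{\max\{|x-q|,\,|x'-q|\}}{4\lambda}.$$

If $x'<q$, then $1\le q-x'\le(1-\frac1{4\lambda})(q-x)$. Since prices never decrease, this happens at most $4\lambda\ln C$ times in the run. If $x>q$, then $1\le x-q\le(1-\frac1{4\lambda})(x'-q)$, and the same bound applies. The remaining case $x\le q\le x'$ occurs at most twice. Q.E.D.

We now classify a ticket $(j,y)$ by the values of $b=p_j-y$ and $h=h_j$ at the moment it is removed, before its budget is drawn. Both are nonnegative. The ticket is

* *fertile* if $h\ge b$ and $h>0$,
* *spent* if $h<b$,
* *null* if $h=b=0$.

A ticket issued in Step 3c has $b>0$, so null tickets come only from Step 2. By (7), a null ticket changes no price. Its sink has $u_j=p_j=y\le l_j$, and hence $l_j=u_j$. By Lemma 1(b), there are no null tickets in a nondegenerate problem.

**Lemma 3:** Given the entire past, a fertile ticket generates at least two new tickets in expectation.

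**Proof:** Let $\delta_1\le\delta_2\le\cdots$ be the distances in a complete search from $j$, and put $\theta_t=\min\{\delta_t,h\}$. Then $\theta_1=0$, and $\theta_{2^\lambda}=h$ because $2^\lambda>n$. Hence, for some $r\in\{1,\dots,\lambda\}$,

$$\theta_{2^r}-\theta_{2^{r-1}}\ge h/\lambda>0 .$$

With probability at least $2^{-r}$ the budget is $2^r$, and then $\theta=\theta_{2^r}$ by (7). For $t\le2^{r-1}$ we have $\theta_t<h$, so $\theta_t=\delta_t$. Each of the first $2^{r-1}$ sinks therefore rises by at least $h/\lambda$. These rises are large, since $b+\theta\le2h$. The expected number of new tickets is at least $2^{-r}\cdot2^{r-1}\cdot4=2$. Q.E.D.

**Lemma 4:** In every execution, at most $H^2(n+\nu)$ tickets are spent.

**Proof:** Consider a spent ticket $(j,y)$. By Proposition 1(c),

$$u_j-l_j=h+(p_j-l_j)\le h+b<2b. \tag{8}$$

We claim that $p_j$ has already risen by at least $b/(2\lambda)$ during the current Step 3. Write $b=b_0+b_1$, where $b_0$ was the value of $p_j-y$ when the ticket was issued and $b_1$ is the rise since then. For a ticket from Step 2 we have $b_0=0$. A ticket from Step 3c was issued just after a rise of at least $b_0/(2\lambda)$. The claim follows in both cases.

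Since $b>0$, the claim and (8) show that the iteration is productive for $j$. By Lemma 2 there are at most $H(n+\nu)$ pairs of a sink and an iteration productive for it. By Proposition 1(d), each accounts for at most $H$ tickets. Q.E.D.

**Proposition 2:** For every problem satisfying a)–c), the expected number of individual price changes is

$$O\big((n+\nu)\log^3n\,\log^2(nR)\big). \tag{9}$$

If the problem is nondegenerate, (9) also bounds the expected numbers of sinks selected, sources scanned and sources reassigned. In general these three numbers are bounded by (9) plus $O(Z\log n)$, where $Z$ is the expected number of null tickets.

**Proof:** Let $F$ and $S$ be the expected numbers of fertile and spent tickets. Let $U$ be the expected number of tickets issued in Step 2 that are not null, and $V$ the expected number issued in Step 3c. Every ticket is eventually removed, so

$$U+V=F+S.$$

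By Proposition 1(d) the total number of tickets is bounded by $NnH$. We may therefore sum the conditional expectations of Lemma 3 over successive removals, and obtain $V\ge2F$. With Lemma 4 this gives

$$U+F\le S\le M,\qquad\text{where } M=H^2(n+\nu). \tag{10}$$

The mean budget is $\lambda+1$, and a budget is drawn after the type of its ticket is determined. Tickets that are not null thus select at most $(\lambda+1)(F+S)\le2(\lambda+1)M$ sinks in expectation. Null tickets select at most $(\lambda+1)Z$, and Step 1 selects $U+Z$. The expected total is at most

$$(2\lambda+3)M+(\lambda+2)Z.$$

No search scans or reassigns more sources than it selects sinks. Since $\lambda H^2=O(\log^3n\log^2(nR))$, and $Z=0$ for nondegenerate problems, the assertions on selections, scans and reassignments follow.

Only selected sinks change price, and null tickets cause no changes. It remains to count changes made in Step 1 at a sink $j$ whose ticket then turns out to be null. Such a change raises $p_j$ to $l_j^k=u_j^k=q_j^k$. This can happen only once in each run of $j$. The expected number of price changes is therefore at most $(2\lambda+3)M+n+\nu$. Q.E.D.

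Some remarks on degeneracy are in order. If all weights are zero then $\nu=0$, and the task is to maintain an unweighted matching. Prices alone give no guidance in that case, and the term $Z$ records the resulting work.

Degeneracy can always be removed. Number the sinks $0,\dots,n-1$ and replace $a_{ij}$ by $na_{ij}+j$. The gain of an alternating cycle is multiplied by $n$. The gain of an alternating path that exchanges sink $v$ for sink $w$ is multiplied by $n$ and then altered by $w-v$, where $0<|w-v|<n$. Positive gains thus stay positive, and no such path has zero gain. The new problem is therefore nondegenerate, and its optimal assignments are optimal for the old one. Proposition 2 then refers to the value of $\nu$ for the new weights, which may be larger.

## 4. Implementation for Arbitrary Degrees

If each source has at most $\Delta$ links, a scan takes $O(\Delta\log n)$ operations with a priority queue. For nondegenerate problems with bounded $\Delta$, Proposition 2 thus puts the running time within a polylogarithmic factor of $n+\nu$. For large degrees we apply outpricing to the individual links as well.

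Define $\mu_i$ in the same way as $\nu_j$, as the least number of changes in a sequence of optimal profit margins of source $i$ for $P_i,\dots,P_N$. Put

$$K=A+\nu+\sum_{(i,j)\in L}\min\{\mu_i,\nu_j\}. \tag{11}$$

Consider a sequential method that reads its input and inspects the links of a source whenever its margin changes. It performs $\Omega(K)$ operations. So does one that inspects the links of a sink whenever its price changes. The first class contains the sequential Hungarian method. It also contains the pure algorithm of [2], started from zero prices and always choosing the unassigned source of least index.

**Proposition 3:** For a nondegenerate problem satisfying a)–c), optimal assignments and prices for $P_1,\dots,P_N$ can be maintained in an expected total of

$$O\big(K\log^4A\,\log^2(AR)\big)$$

operations on integers of $O(\log(AR))$ bits. The numbers $N,n,A,R$ are needed in advance, but the links of a source are not needed until it is inserted.

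**Proof:** We run the algorithm on an expanded problem. Replace each link $e=(i,j)$ by a new source $s_e$, a new sink $t_e$, and three links:

$$(i,t_e)\text{ of weight }a_{ij}+1,\qquad (s_e,t_e)\text{ of weight }1,\qquad (s_e,j)\text{ of weight }0 .$$

Insert the sources $s_e$ for the links of $i$ immediately before $i$.

Consider a stage at which the original sources present are $1,\dots,k$. If $i$ takes $t_e$, then $s_e$ must take $j$. In an optimal assignment every other new source takes its own new sink. The total weight is that of the corresponding assignment of $P_k$ plus the number of new sources present. Hence optimal assignments correspond, and the expanded problem is nondegenerate.

Conditions (1) for the new sources say that $p_{t_e}\ge p_j+1$ if $e=(i,j)$ is used, and $p_{t_e}\le p_j+1$ if it is not. Combining these with (1) for the original sources shows that optimal prices for the expanded problem restrict to optimal prices for $P_k$.

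Conversely, let $(m,p)$ be optimal for $P_k$. Each of the following extensions of $p$ satisfies (1) in the expanded problem:

* $p_{t_e}=p_j+1$ if $s_e$ is present, and $p_{t_e}=0$ otherwise;
* $p_{t_e}=\max\{0,\,a_{ij}+1-m_i\}$ if $i$ is present, and $p_{t_e}=0$ otherwise.

For the second extension, note that $p_{t_e}\le p_j+1$ for all $e$, and $a_{ij}+1-p_{t_e}\le m_i$ if $i$ is present, with equality in both when $e$ is used. It follows that an original sink $j$ needs at most $\nu_j$ changes in the expanded problem, and that $t_e$ needs at most $1+\min\{\mu_i,\nu_j\}$. By Proposition 2, the expected number of selections is $O(K\log^3A\log^2(AR))$.

We show that each selection costs $O(\log A)$ operations. Every original source keeps its sinks $t_e$ in a balanced search tree, ordered by weight minus price. A sink belongs to at most one tree, so a price change costs $O(\log A)$. Prices do not change during a search.

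When a search reaches an original source, we place only its best link in the priority queue. When that link is removed, we insert the next one. The sink of a removed link is selected at that moment or was selected earlier, and it has only one link from an original source. The number of these removals is therefore at most the number of selections. New sources have only two links each. A search thus makes $O(1)$ queue and tree operations per selected sink, and only the labels it has touched need to be reset.

Building the trees costs $O(A\log A)$. A ticket is issued in Step 3c only if $b+\theta\le2\lambda C$, so all numbers have the stated length. Q.E.D.

## 5. Transportation and More General Problems

Step 3 uses nothing about assignments except the form of the constraints on the prices. Define a *price system* to be a nonempty set

$$Q=\{p:\ g_j\le p_j\le c_j\ \text{ for } j\in T,\quad p_j\le p_w+d(j,w)\ \text{ for all arcs }(j,w)\},$$

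where the arcs form any directed graph on $T$. The data are integers with $0\le g_j\le c_j\le C$, for a given $C\ge2$. The set has a least element, namely

$$l_j=\max_v\{g_v-D(v,j)\}. \tag{12}$$

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A finite sequence $Q_0,Q_1,\dots$ of price systems is *ascending* if $p\vee q\in Q_k$ whenever $p\in Q_{k-1}$ and $q\in Q_k$. Define $\nu$ from the coordinate projections of these sets, as before.

We start from the least element of $Q_0$. When $Q_k$ is presented, we replace $p$ by $p\vee l$, where $l$ is its least element. We issue a ticket $(j,p_j)$ for each price that has changed, and perform Step 3 with the arcs and ceilings of $Q_k$.

**Proposition 4:** For every ascending sequence of price systems, this procedure maintains a vector $p\in Q_k$ with an expected total of $O((n+\nu)\log^3n\,\log^2C)$ individual price changes.

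**Proof:** The vector $p\vee l$ lies in $Q_k$, and each changed price equals $l_j$. Define $l$ by (12) and $u$ by (5). Then (6) and (7) hold, and Step 3 keeps $p$ in $Q_k$. Parts (c) and (d) of Proposition 1 follow as before. Every member of $Q_k$ lies between the integer vectors $l$ and $u$, so rounding down gives Lemma 1(a). Lemmas 2–4 and the count of price changes in Proposition 2 use only these facts. Q.E.D.

Ascending sequences arise from a standard argument of Topkis [15]. Let $Q_k$ be the set of minimizers over $p\ge0$ of

$$\Phi_k(p)=\sum_j\beta_jp_j+\sum_{i\le k}V_i(p),$$

where each $V_i$ is nonincreasing and submodular. For $p\in Q_{k-1}$ and $q\in Q_k$, the submodularity of $\Phi_{k-1}$ and the inequality $V_k(p\vee q)\le V_k(q)$ give

$$\Phi_{k-1}(p\wedge q)+\Phi_k(p\vee q)\le\Phi_{k-1}(p)+\Phi_k(q).$$

Hence

$$p\wedge q\in Q_{k-1},\qquad p\vee q\in Q_k. \tag{13}$$

**Transportation.** Let source $i$ ship at most $\alpha_i>0$ and sink $j$ receive at most $\beta_j>0$. These amounts may be arbitrary real numbers, and the weights are integers in $[0,R]$. The dual cost is $\Phi_k$ with

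$$V_i(p)=\alpha_i\max\{0,\max_j(a_{ij}-p_j)\}.$$

This function is nonincreasing and satisfies $V_i(p\wedge q)=\max\{V_i(p),V_i(q)\}$, so it is submodular. Given an optimal flow, the optimal prices are the vectors $p\ge0$ that satisfy three kinds of constraints:

* $p_j=0$ if sink $j$ is not full;
* $p_w\ge a_{iw}$ on every link of a source $i$ with unshipped supply;
* $p_j\le a_{ij}$, and $p_j\le p_w+a_{ij}-a_{iw}$ for all $(i,w)\in L$, if $(i,j)$ carries flow.

These form a price system, and Proposition 4 applies with $C=2R$.

**Gross substitutes.** Let the sources be buyers, each with a monotone integer valuation $v_i$ of sets of sinks, where $v_i(\emptyset)=0$ and $v_i(T)\le R$. Suppose that the valuations satisfy the gross substitutes condition of [16]. We use three known facts.

* Walrasian equilibria exist [16]. Their prices are thus the minimizers of $\Phi_k$ with $\beta_j=1$ and $V_i(p)=\max_J\{v_i(J)-\sum_{j\in J}p_j\}$.
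* These functions $V_i$ are submodular [17].
* A bundle is optimal for a buyer if it cannot be improved by adding, dropping or exchanging a single item [18].

Fix an efficient allocation. By the third fact, the prices supporting it are described by integer lower bounds, upper bounds and difference constraints. They lie in $[0,R]^n$. Proposition 4 therefore applies to Walrasian prices as buyers arrive, again with $C=2R$.

In this section we have bounded only the number of price changes, and not the work of finding the systems $Q_k$.

## 6. Randomly Generated Problems

Proposition 2 reduces the average complexity of the algorithm to a question about optimal prices alone. We answer that question for dense problems with uniform weights, of the kind used in the experiments of [2].

**Proposition 5:** Let $n=N$, let all links be present, and let the weights be independent and uniform on $\{0,\dots,R\}$. Then $E\nu=O(N\log^3N)$. If $R\ge N^2$, the expected number of sources scanned by the algorithm of Section 2 is $O(N\log^6N\log^2R)$.

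**Proof:** We may assume that $N$ is large. Let $W(I,J)$ be the maximum weight of an assignment of all sources in $I$ to sinks in $J$. We use two classical facts.

(i) As $I$ grows, $W(I,T)-W(I-i,T)$ does not increase, and $W(I,T)-W(I,T-j)$ does not decrease [19]. This holds also if a link is deleted.

(ii) For the problem with source set $I$, where $|I|<N$, the largest optimal margin of $i$ is the first of these differences. The largest optimal price of $j$ is the second [20].

They are usually stated with assignment optional. Adding a large constant to the weights gives the form used here.

Fix a link $(i,j)$. Let $W'$ denote $W$ with this link deleted, and write $[k]=\{1,\dots,k\}$. For $i\le k<N$ define

$$
\begin{aligned}
\phi^k&=W([k]-i,T)-W([k]-i,T-j),\\
\psi^k&=W([k],T-j)-W([k]-i,T-j),\\
\chi^k&=W'([k],T)-W([k]-i,T).
\end{aligned}
$$

We define $\phi^N$ by the same formula. None of these integers depends on $a_{ij}$. By (i), $\phi^k\ge0$ is nondecreasing in $k$ and $\chi^k$ is nonincreasing. The link belongs to some optimal assignment of $P_k$ if and only if $a_{ij}\ge\phi^k+\chi^k$. In that case (ii) gives

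$$I_j^k=[\phi^k,\ a_{ij}-\psi^k]. \tag{14}$$

We first bound $\nu_j$ in terms of $\phi^N$. By (13) with $V_i(p)=\max_w(a_{iw}-p_w)$, both endpoints of $I_j^k$ are nondecreasing in $k$. Call a block of indices $\{s,\dots,t\}$ *broken* if $\max I_j^s<\min I_j^t$. A block that is not broken admits a constant price. Halve $\{0,\dots,N-1\}$ recursively, stopping at blocks that are not broken. This shows that $\nu_j$ is at most one plus the number of broken blocks in the full halving tree. These lie on at most $\lceil\log_2N\rceil$ levels, and the blocks of one level are disjoint.

On each level, at most one broken block has $\min I_j^s=0$. In any other broken block, some link $(i,j)$ with $i\le s$ belongs to an optimal assignment of $P_s$. If it also belongs to an optimal assignment of $P_t$, then (14) gives

$$\phi^s\le a_{ij}-\psi^s<\phi^t.$$

If it does not, then

$$\phi^s+\chi^s\le a_{ij}<\phi^t+\chi^t\le\phi^t+\chi^s .$$

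Given the other weights, each of these events has probability at most $(\phi^t-\phi^s)/(R+1)$. Summing over blocks, levels and sources, and using symmetry, we obtain

$$E\nu_j\le1+\lceil\log_2N\rceil\Big(1+\frac{2N\,E\phi^N}{R+1}\Big). \tag{15}$$

We next bound $\phi^N$ by an expansion argument of the kind used in [21]. By (ii), $\phi^N$ is a coordinate of an optimal price vector $p$ for the problem with all sources except $i$. One sink is unassigned and has price zero, so all prices are at most $R$.

Put $\varepsilon=14(R+1)(\ln N)/N$, and call a link *heavy* if its weight is at least $R-\varepsilon$. Links are heavy independently, with probability at least $14(\ln N)/N$. With probability $1-O(N^{-3})$ the following two properties hold.

* Every set of $s\le N/6$ nodes on either side has at least $3s$ neighbors along heavy links.
* Any set of more than $N/6$ sources is joined by a heavy link to any set of more than $N/6$ sinks.

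Indeed, for given $s$ and side, the first fails with probability at most $N^{4s}e^{-7s\ln N}=N^{-3s}$. The second fails with probability at most $4^Ne^{-(14/36)N\ln N}$.

Assume both properties. If the owner of $v$ has a heavy link to $w$, then (1) gives

$$p_v\le p_w+\varepsilon. \tag{16}$$

Let $r=\lceil\log_2N\rceil$ and $J_t=\{w:p_w\le t\varepsilon\}$. The set $J_0$ is nonempty. If $|J_t|\le N/6$, at least $2|J_t|$ sources other than $i$ have heavy links to $J_t$. By (16) their sinks lie in $J_{t+1}$. Hence $|J_r|>N/6$.

Suppose the largest price $p^*$ exceeds $(2r+1)\varepsilon$. For $t\le r$, the set $\{w:p_w\ge p^*-t\varepsilon\}$ consists of assigned sinks. By (16) these sets at least triple in size until they exceed $N/6$. The owners of the set with $t=r$ thus have a heavy link to $J_r$. Then (16) gives $p^*-r\varepsilon\le(r+1)\varepsilon$, a contradiction.

It follows that

$$E\phi^N\le(2r+1)\varepsilon+O(RN^{-3})=O\big(R\log^2N/N\big).$$

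By (15), $E\nu=O(N\log^3N)$.

It remains to bound the number of null tickets. A sink has at most one in each iteration. By Lemma 1(b) and (14), a null ticket for $j$ in iteration $k$ requires $k<N$ and $a_{ij}=\phi^k+\psi^k$ for some $i\le k$. For fixed $i,j,k$ this has probability at most $1/(R+1)$. The expected number of null tickets is therefore at most $N^3/(R+1)$, which is less than $N$ when $R\ge N^2$. Proposition 2 completes the proof. Q.E.D.

Thus, for $R\ge N^2$ and polynomial in $N$, outpricing reduces the average number of scans per source to a power of $\log N$. The resulting time bound does not improve on the $O(N^2\log N)$ that Karp [22] obtained for random problems by using priority queues to make scans cheap. Proposition 5 shows that on these problems it is possible to make the scans rare, which is the effect observed in [2].
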